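# Nearest Ω-stable matrix to many copies of a matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Frobenius distance from $\operatorname{diag}(A,\dots,A)$ to the matrices with all eigenvalues in a closed set $\Omega$. A perturbation that couples the copies of $A$ can be much smaller than one that treats them separately. The squared distance per copy converges as the number of copies grows, and we determine the limit for Hurwitz stability of a Hermitian $A$. Our main result is that, for general real $A$, the limit is uncomputable. There is an absolute constant $\gamma>0$ such that approximating it within a factor $1+\gamma$ would solve the halting problem. This holds for Hurwitz stability, for Schur stability and for real eigenvalues. The proof encodes nonlocal games in companion matrices and uses the theorem $\mathrm{MIP}^*=\mathrm{RE}$.

## 1 Introduction

Fix a non-empty closed set $\Omega\subseteq\mathbb C$, and call a square matrix *$\Omega$-stable* if its eigenvalues lie in $\Omega$. For $A\in\mathbb C^{n\times n}$ and $m\ge1$, put
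$$
D_m(A)=\frac1m\min\bigl\{\|A\otimes I_m-X\|_F^2:\ X\in\mathbb C^{nm\times nm}\text{ is }\Omega\text{-stable}\bigr\},\qquad D_\infty(A)=\inf_m D_m(A).
$$
Finding $D_1(A)$ is the nearest $\Omega$-stable matrix problem studied by Noferini and Poloni [12]. The matrix $A\otimes I_m$ is permutation similar to $\operatorname{diag}(A,\dots,A)$ and describes $m$ identical uncoupled linear systems. Thus $D_m(A)$ is the *cost per copy* of stabilizing them together. We ask whether doing so saves anything, and whether the best possible cost $D_\infty(A)$ can be determined.

The main choices of $\Omega$ are those of [12]:

- $\Omega_H=\{z:\operatorname{Re}z\le0\}$, for Hurwitz stability;
- $\Omega_S=\{z:|z|\le1\}$, for Schur stability;
- $\Omega=\mathbb R$, for matrices with real eigenvalues.

Earlier work concerns a single copy, and mostly provides local optimization methods [5, 7, 12, 14]; see the survey [13]. For the three sets above, each $D_m(A)$ can in principle be computed by quantifier elimination. To our knowledge, $D_\infty$ has not been studied. The closest results come from three directions.

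- Blondel and Tsitsiklis proved that several stabilization problems are NP-hard [1], and that boundedness of all products of two matrices is undecidable [2]. The joint spectral radius, the quantity behind the latter problem, can nevertheless be approximated to any accuracy.
- Enlarging a system can make it easier to control, as with the periodic controllers of Khargonekar, Poolla and Tannenbaum [9].
- Ji, Natarajan, Vidick, Wright and Yuen [8] proved that the entangled value of a nonlocal game is uncomputable. Goldbring and Hart [6] deduced the same for optimization problems in the hyperfinite $\mathrm{II}_1$ factor. In those problems one is free to prescribe many algebraic relations among many unknown matrices.

Our problem has one unknown matrix, no structure constraints, and the ordinary Frobenius distance as its objective. We show that it can still encode every game. The results are the following.

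1. The saving can be arbitrarily large: $D_1(A)/D_\infty(A)$ is unbounded for Hurwitz stability.
2. For Hermitian $A$ and $\Omega=\Omega_H$, the value $D_\infty(A)$ is given by an explicit concave maximization in one variable.
3. There is an absolute constant $\gamma>0$ such that, for each of the three sets above, no algorithm approximates $D_\infty(A)$ within a factor $1+\gamma$ for all matrices $A$ with rational entries (Theorem 5.1). The number of copies needed to come within this factor has no computable bound.
4. Some real matrices are cheaper to stabilize over a tracial von Neumann algebra than with any finite number of copies.

Section 2 contains basic properties and the first two results. In Section 3 we turn a game into a quadratic function of unitary matrices. Section 4 shows how the stability of a companion matrix can stand in for unitarity. These tools are combined in Section 5, and Section 6 lists what remains open.

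## 2 The cost per copy

For a matrix $X$ made of $m\times m$ blocks, we write $\|X\|_\tau=\|X\|_F/\sqrt m$, and we let $\|X\|_*$ be the sum of its singular values divided by $m$. On $m\times m$ matrices, $\tau=\frac1m\operatorname{tr}$. A scalar matrix that multiplies, or is added to, a block matrix is tacitly tensored with $I_m$. Projections are always orthogonal projections.

**Lemma 2.1.** *We have $D_\infty(A)=\lim_{m\to\infty}D_m(A)$. If $A$ is real and $\Omega$ is symmetric about the real axis, this limit does not change when $X$ is required to be real.*

*Proof.* Taking direct sums shows that $mD_m(A)$ is subadditive, so Fekete's lemma applies. It also applies to the real problem. If $X=X_1+iX_2$ with $X_1,X_2$ real, then $\left[\begin{smallmatrix}X_1&-X_2\\X_2&X_1\end{smallmatrix}\right]$ is similar to $X\oplus\overline X$. It has the same cost per copy as $X$, for twice as many copies. ∎

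It was conjectured in [12] that a real matrix always has a real nearest Hurwitz stable matrix. Noferini and Zhukov disproved this, as reported in [13, Remark 1.11]. By Lemma 2.1, the gap between the two fields disappears in the limit.

**Example 2.2.** Let $\Omega=\Omega_H$, and let $A=\Pi_n$ be the cyclic permutation matrix of size $n\ge3$. The eigenvalues of $\Pi_n\otimes I_m$ can be matched with those of $\Pi_{nm}$ at distance at most $\pi/n$. Both matrices are normal, and deleting one entry of $\Pi_{nm}$ makes it nilpotent. Hence $D_m(A)\le(\pi/\sqrt n+1/\sqrt m)^2$, and $D_\infty(A)\le\pi^2/n$.

Now let $X$ be Hurwitz stable with $\delta=\|A-X\|_F<1$. Its eigenvalues satisfy $1-\delta\le|\lambda_j|\le2$. Since $\operatorname{tr}A=\operatorname{tr}A^2=0$, we have $\sum|\operatorname{Re}\lambda_j|=|\operatorname{Re}\operatorname{tr}X|\le\sqrt n$ and $|\operatorname{tr}X^2|\le3\sqrt n$. Therefore
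$$
n(1-\delta)^2\le\sum|\lambda_j|^2=2\sum(\operatorname{Re}\lambda_j)^2-\operatorname{Re}\operatorname{tr}X^2\le7\sqrt n .
$$
As $D_1(A)\le 1$, it follows that $D_1(A)\to1$, while $D_\infty(A)\to0$.

For Hermitian matrices, the Schur form reformulation of [12] leads to a formula. For $c\ge0$, define
$$
g_c(x)=\begin{cases}-x^2/2,&x\le-(1+\sqrt2)c,\\ cx-c^2/2,&x\ge-(1+\sqrt2)c.\end{cases}
$$

**Proposition 2.3.** *If $A$ is Hermitian with eigenvalues $\alpha_1,\dots,\alpha_n$ and $\Omega=\Omega_H$, then*
$$
D_\infty(A)=\tfrac12\|A\|_F^2+\max_{c\ge0}\sum_jg_c(\alpha_j).
$$

*Proof.* Fix an orthonormal basis, and let $a_l$ be the diagonal entries of $A\otimes I_m$ in it. The best stable upper triangular approximant has cost per copy
$$
\tfrac12\|A\|_F^2+\frac1m\sum_l\varphi(a_l),\qquad\varphi(x)=\tfrac12x|x|.
$$
By Schur's theorem, $D_m(A)$ is the minimum of this expression over all bases. The function $g_c$ is concave and $g_c\le\varphi$. Jensen's inequality then gives the lower bound, for every $m$.

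If $A$ is stable, equality holds with $c=0$. Otherwise, the concave function $c\mapsto\sum g_c(\alpha_j)$ has a maximizer $c>0$. Its one-sided derivatives there provide $\theta_j\in[0,1]$ with $\sum\theta_j(\alpha_j-c)=0$, where $\theta_j=1$ if $\alpha_j>-(1+\sqrt2)c$ and $\theta_j=0$ if $\alpha_j<-(1+\sqrt2)c$.

Select $\lfloor m\theta_j\rfloor$ eigenvectors for each $\alpha_j$, and replace all the selected vectors by a Fourier basis of their span. Keep the other eigenvectors. The new diagonal entries are equal and tend to $c$, so $\frac1m\sum\varphi(a_l)$ tends to
$$
\sum_j\bigl((1-\theta_j)\varphi(\alpha_j)+\theta_j\varphi(c)\bigr)=\sum_jg_c(\alpha_j).\qquad∎
$$

## 3 Reformulating a game

### 3.1 Games

A *game with $k$ answers* consists of a finite set of questions, a rational probability distribution $\mu$ on pairs $(x,y)$ of questions, and sets $\mathcal B_{xy}\subseteq\{1,\dots,k\}^2$ of losing answers. A *strategy* assigns to each question $x$ projections $E_x^1,\dots,E_x^k\in\mathbb C^{m\times m}$ with sum $I$. Its losing probability is
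$$
\sum_{x,y}\mu(x,y)\sum_{(a,b)\in\mathcal B_{xy}}\tau(E_x^aE_y^b).
$$
The (synchronous) *value* of the game is one minus the infimum of this quantity over all $m$ and all strategies. The following is the one deep result that we use.

**Theorem 3.1 ([8, 4, 3]).** *There are an integer $k\ge2$, a rational $s\in[0,1)$ and an algorithm that maps each Turing machine to a game with $k$ answers. The value of the game is $1$ if the machine halts on the empty input, and at most $s$ otherwise.*

The version with $s=1/2$ and with $k$ depending on the machine is $\mathrm{MIP}^*=\mathrm{RE}$ [8]. The number of answers was made constant by Dong et al. [4]. Culf and Mastel [3] prove the synchronous statement for games built from fixed constraints, such as 3SAT and 3-colouring.

### 3.2 From a game to projections

Fix a game, and discard questions that are never asked. Introduce matrix variables $Y_x^a$ for $a<k$, and set $Y_x^k=I-\sum_{a<k}Y_x^a$. To each pair with $\mu(x,y)>0$, attach the group of affine forms
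$$
Y_x^a,\quad Y_y^a\quad(1\le a\le k),\qquad\qquad Y_x^a+Y_y^b\quad\bigl((a,b)\in\mathcal B_{xy}\bigr).
$$
There are at most $2k^2$ forms in the group, and we divide the weight $\mu(x,y)$ equally among them.

List all these forms, with repetitions, as $L_1,\dots,L_p$. Their weights $w_j$ sum to $1$. Each variable occurs in the list; choose one position $j$ at which it occurs, and rename it $Y_j$. Each $L_j$ is then an affine function, with integer coefficients, of a tuple $Y=(Y_1,\dots,Y_p)$.

Let $\mathcal P$ be the set of $m\times m$ projections, measure distances in $\|\cdot\|_\tau$, and put $\varepsilon_0=(1-s)^4/(2^{14}k^{26})$.

**Lemma 3.2.**

1. *If the value is $1$, there are tuples $P$ of projections for which $\sum_jw_j\|P_j-L_j(P)\|_\tau^2$ is arbitrarily small.*
2. *If the value is at most $s$, then $\sum_jw_j\operatorname{dist}(L_j(Y),\mathcal P)^2\ge\varepsilon_0$ for all $m$ and all $Y$.*

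*Proof.* 1. Take a strategy with losing probability $\ell$. If $L_j=Y_x^a$, let $P_j=E_x^a$, so that the $j$th term vanishes. If $L_j=Y_x^a+Y_y^b$, let $P_j$ be a projection nearest to $Z=E_x^a+E_y^b$. Since $\operatorname{dist}(z,\{0,1\})\le2|z^2-z|$ for real $z$,
$$
\|P_j-Z\|_\tau^2\le4\|Z^2-Z\|_\tau^2\le16\,\tau(E_x^aE_y^b).
$$
The weighted sum is thus at most $16\ell$.

2. We round $Y$ to a strategy; compare [10]. Let $P_x^a$ be a projection nearest to $Y_x^a$, and set $H_x=\sum_aaP_x^a$. Partition $\mathbb R$ into $k$ intervals according to the nearest of the points $1,\dots,k$. Let $E_x^1,\dots,E_x^k$ be the corresponding spectral projections of $H_x$.

Fix $(x,y)$, and let $\delta=\delta_{xy}$ be the largest distance from $\mathcal P$ of a form in its group. Suppose that $\delta\le1$, and omit the subscript $x$. The sum $S=\sum_aP^a$ satisfies $\|S-I\|_\tau\le k\delta$, so
$$
\sum_{a\ne b}\|P^bP^a\|_\tau^2=\tau\bigl(S(S-I)\bigr)\le k^2\delta .
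$$
From $(H-aI)P^a=\sum_{b\ne a}bP^bP^a$ we obtain
$$
\|(I-E^a)P^a\|_\tau\le2\|(H-aI)P^a\|_\tau\le2k^3\sqrt\delta .
$$
The same bound holds for $E^bP^a$ when $b\ne a$. The identity
$$
E^a-P^a=E^a(I-S)+\sum_{b\ne a}E^aP^b-(I-E^a)P^a
$$
now gives $\|E^a-P^a\|_\tau\le3k^4\sqrt\delta$. This applies to $y$ as well.

For $(a,b)\in\mathcal B_{xy}$, the matrix $Z=P_x^a+P_y^b$ is within $3\delta$ of a projection $P$. Hence
$$
2\tau(P_x^aP_y^b)=\tau(Z^2-Z)=\tau\bigl((Z-P)(Z+P-I)\bigr)\le6\delta,
$$
and $\tau(E_x^aE_y^b)\le9k^4\sqrt\delta$. The strategy therefore loses on $(x,y)$ with probability at most $9k^6\sqrt{\delta_{xy}}$. This bound is trivially true also when $\delta_{xy}>1$. By Jensen's inequality,
$$
1-s\le9k^6\Bigl(\sum_{x,y}\mu(x,y)\delta_{xy}^2\Bigr)^{1/4}\le9k^6\Bigl(2k^2\sum_jw_j\operatorname{dist}(L_j(Y),\mathcal P)^2\Bigr)^{1/4}.\qquad∎
$$

### 3.3 From projections to unitary matrices

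A matrix $Y$ is a projection exactly when $I-2Y$ and $I+(i-1)Y$ are both unitary. An equivalent device appears in the work of Musat and Rørdam [11]. For tuples $U=(U_1,\dots,U_p)$ and $W=(W_1,\dots,W_p)$ of arbitrary $m\times m$ matrices, set $Y_j=(I-U_j)/2$ and
$$
\Phi(U,W)=\sum_jw_j\Bigl(\tfrac12\|U_j\|_\tau^2+\tfrac12\|W_j\|_\tau^2+\|W_j-I-(i-1)Y_j\|_\tau^2+\|Y_j-L_j(Y)\|_\tau^2\Bigr).
$$

**Lemma 3.3.**

1. *If the value is $1$, then for every $\varepsilon>0$ there are unitary $U_j,W_j$ with $U_j^4=W_j^4=I$ and $\Phi(U,W)<1+\varepsilon$.*
2. *If the value is at most $s$, then for all $m,U,W$,*
$$
\Phi(U,W)\ge\sum_jw_j\bigl(\|U_j\|_*+\|W_j\|_*-1\bigr)+\frac{\varepsilon_0}{24}.
$$
3. *For every game, there are scalar $U_j,W_j$ with $\Phi(U,W)\le1$.*

*Proof.* 1. Take $U_j=I-2P_j$ and $W_j=I+(i-1)P_j$, with $P$ as in Lemma 3.2.

2. Let $d(X)$ be the distance from $X$ to the unitary group. The singular value decomposition gives
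$$
\|X\|_\tau^2=d(X)^2+2\|X\|_*-1. \tag{1}
$$
Fix $j$. Write $a=d(U_j)$ and $b=d(W_j)$, and let $e^2,f^2$ be the last two terms in the $j$th bracket of $\Phi$. Choose a unitary $U'$ nearest to $U_j$, and put $Y'=(I-U')/2$ and $W'=I+(i-1)Y'$. Then $\|Y_j-Y'\|_\tau=a/2$ and $d(W')\le b+e+a/\sqrt2$.

The matrices $Y'$ and $W'$ are normal. An eigenvalue $e^{i\phi}$ of $U'$ gives eigenvalues $y$ of $Y'$ and $w$ of $W'$ with
$$
\operatorname{dist}(y,\{0,1\})\le|\sin\phi|/\sqrt2,\qquad|w|^2=1+\sin\phi .
$$
Thus $\operatorname{dist}(y,\{0,1\})\le2\bigl||w|-1\bigr|$, and $\operatorname{dist}(Y',\mathcal P)\le2d(W')$. It follows that $\operatorname{dist}(L_j(Y),\mathcal P)\le2(a+b+e+f)$. By the Cauchy–Schwarz inequality,
$$
\operatorname{dist}(L_j(Y),\mathcal P)^2\le24\bigl(\tfrac12a^2+\tfrac12b^2+e^2+f^2\bigr).
$$
Sum over $j$ with the weights $w_j$, and use (1) and Lemma 3.2.

3. Give every variable the value $1/k$, and let $Y_j\in[0,1]$ be the resulting value of $L_j$. The numbers $U_j=1-2Y_j$ and $W_j=1+(i-1)Y_j$ have modulus at most $1$, and the remaining terms of $\Phi$ vanish. ∎

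## 4 Stable companion matrices

By Lemma 3.3, we need a constraint that admits all unitary matrices of order dividing four and keeps the norms $\|\cdot\|_*$ at least $1$. Stability provides such a constraint.

For a block row $K=[K_1\ \cdots\ K_{n-1}]$, define
$$
C(K)=\begin{bmatrix}0&K_1&\cdots&K_{n-1}\\ I&0&&\\ &\ddots&\ddots&\\ &&I&0\end{bmatrix},\qquad F_K(u)=I-\sum_{j=1}^{n-1}K_ju^{j+1}.
$$
The matrix $I-uC(0)$ has determinant $1$, and its inverse has the blocks $u^{j-l}I$ in the positions $j\ge l$. Direct multiplication gives
$$
(I-uC(K))(I-uC(0))^{-1}=\begin{bmatrix}F_K(u)&Z_K(u)\\0&I\end{bmatrix}, \tag{2}
$$
where the $l$th block of $Z_K(u)$ is $-\sum_{j\ge l}K_ju^{j-l+1}$.

**Lemma 4.1.** *Let $v_1,\dots,v_N\in\mathbb Q(i)$ be distinct and nonzero, and let $n=12(N+1)$. One can compute a number $\beta$ with the following property. For every $m$ and all unitary $X_1,\dots,X_N\in\mathbb C^{m\times m}$ with $X_\nu^4=I$, there is a row $K$ of $4m\times4m$ blocks, each of spectral norm at most $\beta$, such that $C(K)$ is nilpotent and*
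$$
F_K(v_\nu)=\operatorname{diag}(X_\nu,X_\nu,X_\nu,X_\nu),\qquad\nu=1,\dots,N.
$$

*Proof.* If $X^4=I$, then
$$
\operatorname{diag}(X,X,X,X)=\operatorname{diag}(X,X^{-1},I,I)\operatorname{diag}(I,X^2,X^{-2},I)\operatorname{diag}(I,I,X^3,X^{-3}).
$$
To each factor, apply the identity from Whitehead's lemma,
$$
\begin{bmatrix}T&0\\0&T^{-1}\end{bmatrix}=\begin{bmatrix}I&T-I\\0&I\end{bmatrix}\begin{bmatrix}I&0\\I&I\end{bmatrix}\begin{bmatrix}I&T^{-1}-I\\0&I\end{bmatrix}\begin{bmatrix}I&0\\-T&I\end{bmatrix}.
$$
This writes each target matrix as a product of twelve elementary block matrices. Each of them has a single off-diagonal block, of spectral norm at most $2$, in a position that does not depend on $\nu$.

In each of the twelve factors, replace this block by the polynomial that is divisible by $u^2$, has degree at most $N+1$, and takes the required values at $v_1,\dots,v_N$. The product has degree at most $n$ and equals $I$ modulo $u^2$. It is therefore $F_K(u)$ for some $K$. Lagrange's formula bounds its coefficients in terms of the nodes alone.

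Every factor has a polynomial inverse, hence so does $F_K$. By (2), $(I-uC(K))^{-1}$ is a polynomial in $u$. Its power series $\sum_lu^lC(K)^l$ must then terminate, so $C(K)$ is nilpotent. ∎

The next lemma is a partial converse. It has to tolerate perturbations that are small only in $\|\cdot\|_\tau$, with constants independent of $m$.

**Lemma 4.2.** *Suppose that $u\in\mathbb Q(i)$ satisfies*
$$
|1-u\lambda|\,|1-\bar u\lambda|\ge1\qquad\text{for all }\lambda\in\Omega. \tag{3}
$$
*From $n$, $u$ and a rational $c>0$ one can compute a number $c'$ with the following property, for all $m$ and all $t\ge1$. If $\|K\|_\tau\le c$, $\|\Delta\|_\tau\le c/t$ and $C(K)+\Delta$ is $\Omega$-stable, then*
$$
\|F_K(u)\|_*+\|F_K(\bar u)\|_*\ge2-c'/\sqrt t .
$$

*Proof.* Let $J=\operatorname{diag}(t^{-1/2},1,\dots,1)$, and set
$$
M(u)=J\bigl(I-u(C(K)+\Delta)\bigr)(I-uC(0))^{-1}J^{-1}.
$$
By (3), $|\det M(u)\det M(\bar u)|\ge1$. The inequality of the arithmetic and geometric means, applied to all $2nm$ singular values, gives $\|M(u)\|_*+\|M(\bar u)\|_*\ge2n$.

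On the other hand, (2) shows that
$$
M(u)=\begin{bmatrix}F_K(u)&0\\0&I\end{bmatrix}+\frac1{\sqrt t}\begin{bmatrix}0&Z_K(u)\\0&0\end{bmatrix}-uJ\Delta(I-uC(0))^{-1}J^{-1}.
$$
The spectral norms of $J$ and $J^{-1}$ are $1$ and $\sqrt t$. Thus the last two terms are $O(1/\sqrt t)$ in $\|\cdot\|_\tau$, with a constant computable from $n,u,c$. Since $\|\cdot\|_*\le\sqrt n\,\|\cdot\|_\tau$, we obtain
$$
\|M(u)\|_*\le\|F_K(u)\|_*+n-1+O(1/\sqrt t).
$$
Add the same estimate for $\bar u$. ∎

## 5 The cost per copy is not computable

**Theorem 5.1.** *There is an absolute constant $\gamma>0$ for which the following holds. Let $\Omega$ be a closed set that contains a rational number $\omega$ and is contained either in $\{z:\operatorname{Re}z\le\omega\}$ or in $\mathbb R$. There is an algorithm that maps each Turing machine to a matrix $A\in\mathbb Q^{n\times n}$ and a rational $\rho>0$ such that:*

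1. *if the machine halts, then $D_\infty(A)<\rho$;*
2. *if the machine does not halt, then $D_\infty(A)\ge(1+\gamma)\rho$.*

*Proof.* Take the game given by Theorem 3.1, construct $\Phi$ as in Section 3, and set $\gamma=\varepsilon_0/96$. After a translation we may assume that $\omega=0$.

*The nodes.* Let $\zeta=1+i$ in the half-plane case and $\zeta=i$ in the real case. The numbers $u_\nu=1/(\nu\zeta)$, for $\nu=1,\dots,2p$, satisfy (3). Indeed, in the first case, for $\operatorname{Re}\lambda\le0$ and $y=\operatorname{Im}\lambda$,
$$
|\lambda-\nu\zeta|^2|\lambda-\nu\bar\zeta|^2\ge\bigl(\nu^2+(y-\nu)^2\bigr)\bigl(\nu^2+(y+\nu)^2\bigr)=4\nu^4+y^4\ge|\nu\zeta|^4 .
$$
In the second case, $|\lambda-i\nu||\lambda+i\nu|=\lambda^2+\nu^2\ge\nu^2$. Let $n$ and $\beta$ be given by Lemma 4.1 for the $4p$ distinct nodes $u_\nu,\bar u_\nu$.

*The quadratic function.* Regard $\Phi$ as a function of $2p$ matrices, and let $\overline\Phi$ be obtained from it by conjugating its coefficients. Equivalently, $\overline\Phi(U,W)=\Phi(\overline U,\overline W)$. Define
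$$
q(K)=\tfrac12\Phi\bigl(F_K(u_1),\dots,F_K(u_{2p})\bigr)+\tfrac12\overline\Phi\bigl(F_K(\bar u_1),\dots,F_K(\bar u_{2p})\bigr).
$$
This is a positive rational combination of terms $\|\alpha_0I+\sum_j\alpha_jK_j\|_\tau^2$. The coefficient vectors $\alpha\in\mathbb Q(i)^n$ occur in conjugate pairs with equal weights. Completing the square gives
$$
q(K)=q_0+\sum_{j,l=1}^{n-1}G_{jl}\,\tau\bigl((K_j-\kappa_jI)^*(K_l-\kappa_lI)\bigr), \tag{4}
$$
where $q_0\ge0$, the row $\kappa$ and the positive semidefinite matrix $G$ are real and rational. They are computable and do not depend on $m$.

Moreover, $q_0\le1$. To see this, choose a scalar $K$ for which $F_K$ takes the values from Lemma 3.3(3) at the nodes $u_\nu$, and their conjugates at the nodes $\bar u_\nu$. Then $q(K)\le1$.

*The matrix.* Choose a rational $\eta>0$ with $\eta\sum_j(\beta+|\kappa_j|)^2\le\gamma/2$. Find an invertible rational matrix $R$ with $G\preceq RR^\top\preceq G+\eta I$; the strict inequalities define a non-empty open set, so a search terminates. By (4),
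$$
q(K)-q_0\le\|(K-\kappa)R\|_\tau^2\le q(K)-q_0+\eta\|K-\kappa\|_\tau^2 . \tag{5}
$$
For a positive integer $t$, to be fixed below, set
$$
V=\begin{bmatrix}t&0\\0&R\end{bmatrix},\qquad A=V^{-1}C(\kappa)V,\qquad\rho=\frac{1-q_0+\gamma}{t^2}.
$$
The purpose of $V$ is to make perturbations of the row $\kappa$ much cheaper than all others. Write any $nm\times nm$ matrix as $X=V^{-1}(C(K)+\Delta)V$, where $\Delta$ vanishes in the positions occupied by $K$. Partitioning conformally with $V$, we have
$$
X-A=\begin{bmatrix}\Delta_{11}&t^{-1}(K-\kappa)R\\ tR^{-1}\Delta_{21}&R^{-1}\Delta_{22}R\end{bmatrix}. \tag{6}
$$

*Suppose that the machine halts.* Lemma 3.3(1) gives unitary $U_j,W_j$ with $\Phi(U,W)<1+\gamma/2$. Apply Lemma 4.1 to interpolate them at the nodes $u_\nu$, and their entrywise conjugates at the nodes $\bar u_\nu$. Repeating each matrix four times along the diagonal does not change $\Phi$, so $q(K)<1+\gamma/2$.

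The matrix $X=V^{-1}C(K)V$ is nilpotent, hence $\Omega$-stable. By (5), (6) and the choice of $\eta$,
$$
t^2\|X-A\|_\tau^2=\|(K-\kappa)R\|_\tau^2<1-q_0+\gamma .
$$
Thus $D_\infty(A)<\rho$, whatever the value of $t$.

*Suppose that the machine does not halt.* We show that, for a suitable $t$, every $\Omega$-stable $X$ of size $nm$, for any $m$, satisfies
$$
t^2\|X-A\|_\tau^2\ge1-q_0+3\gamma. \tag{7}
$$
We may assume that the left-hand side is at most $2$. Then (6) gives $\|K\|_\tau\le c$ and $\|\Delta\|_\tau\le c/t$, where $c$ is computable from $R$ and $\kappa$ and is independent of $m$ and $t$. Let $c'$ be the largest of the constants provided by Lemma 4.2 for $u_1,\dots,u_{2p}$. Then
$$
\|F_K(u_\nu)\|_*+\|F_K(\bar u_\nu)\|_*\ge2-c'/\sqrt t\qquad\text{for all }\nu .
$$
Lemma 3.3(2) holds for both $\Phi$ and $\overline\Phi$. Averaging the two inequalities yields
$$
q(K)\ge1-c'/\sqrt t+4\gamma .
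$$
We now fix an integer $t\ge\max\{1,(c'/\gamma)^2\}$. This choice is computable without knowing whether the machine halts. By (5) and (6), $t^2\|X-A\|_\tau^2\ge q(K)-q_0$, and (7) follows.

Finally, $0\le q_0\le1$ and $\gamma\le1$ imply that $1-q_0+3\gamma\ge(1+\gamma)(1-q_0+\gamma)$. Hence $D_\infty(A)\ge(1+\gamma)\rho$. ∎

The theorem covers $\Omega_H$ and $\mathbb R$ with $\omega=0$, and $\Omega_S$ with $\omega=1$. It also covers the distance to nilpotency, $\Omega=\{0\}$. By Lemma 2.1, in these cases it remains true when only real perturbations are allowed.

**Corollary 5.2.** *Let $\Omega$ be $\Omega_H$, $\Omega_S$ or $\mathbb R$, and let $A$ range over the square matrices with rational entries.*

1. *No algorithm returns, for every $A$, a rational number in $[D_\infty(A),(1+\gamma)D_\infty(A)]$.*
2. *No computable function $m(A)$ satisfies $D_{m(A)}(A)\le(1+\gamma)D_\infty(A)$ for every $A$.*
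3. *Deciding whether $D_\infty(A)<\rho$, for rational $\rho$, is equivalent to the halting problem.*

*Proof.* For the matrices of Theorem 5.1, any number in the stated interval is smaller than $(1+\gamma)\rho$ exactly when the machine halts. This proves the first claim.

The $\Omega$-stable matrices of each size form a semialgebraic set. By the Tarski–Seidenberg theorem, $D_m(A)$ can therefore be compared with any rational number, and the second claim follows in the same way. For the third, Theorem 5.1 gives one reduction. Conversely, $D_\infty(A)<\rho$ exactly when a search for $m$ with $D_m(A)<\rho$ halts. ∎

**Remark 5.3.** The bound on the number of answers is needed only to make $\gamma$ an absolute constant. With [8] alone, the same proof gives a computable $\gamma$ that depends on the machine. This already shows that $D_\infty(A)$ cannot be computed to a prescribed accuracy.

The lower bound in Proposition 2.3 rests on a trace inequality that makes no reference to the dimension. Our last result limits arguments of this kind.

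**Corollary 5.4.** *Let $\Omega$ be as in Theorem 5.1, with $\omega=0$. There are a rational matrix $A$ of some size $n$, a von Neumann algebra $\mathcal M$ with a faithful normal tracial state $\tau$, and a nilpotent $X\in M_n(\mathcal M)$ such that*
$$
(1+\gamma)\sum_{j,l}\tau\bigl(|X_{jl}-A_{jl}1|^2\bigr)<D_\infty(A).
$$

*Proof.* Define the tracial value of a game by allowing the projections of a strategy to lie in any such algebra. It is the limit of a decreasing sequence of computable semidefinite bounds [15]. The games with tracial value less than $1$ can therefore be enumerated.

The games of halting machines have tracial value $1$. Since the non-halting machines cannot be enumerated, the game of at least one of them also has tracial value $1$. Let $A$ and $\rho$ correspond to that machine, so that $D_\infty(A)\ge(1+\gamma)\rho$.

The proofs of Lemmas 3.2(1), 3.3(1) and 4.1 use only algebraic identities, spectral projections, norm bounds and the trace. They remain valid in any tracial von Neumann algebra. The halting case of Theorem 5.1 then produces a nilpotent $X$ of cost less than $\rho$. ∎

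## 6 Conclusions

Identical systems can be much cheaper to stabilize together than separately. The optimal cost per copy has a simple formula in the Hermitian Hurwitz case, but in general it cannot be approximated within a fixed factor $1+\gamma$. Global solutions for more and more copies give upper bounds that converge to it, and no computable stopping rule can guarantee that they have come close.

Two questions remain open. The constant $\gamma$ obtained here is very small, and we do not know whether $D_\infty$ can be approximated within some larger absolute factor. Also, the size of our matrices grows with the Turing machine, so the result does not settle whether $D_\infty$ is computable for each fixed $n$.
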